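# Greedy Control with Gradient Uncertainty: The Critical Exponents 0, 1/3 and 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that acts greedily on an approximate value function feeds the gradient of the approximation error into the system. We determine how accurate the approximation must be for the controlled diffusion to stay close to the optimal one. For smooth, uniformly elliptic problems there are exactly three answers. If the feedback is nonlinear in the gradient, the critical Hölder exponent is $1$. If it is affine with a gain proportional to the noise covariance, uniform accuracy suffices, however wrong the gradient is. For every other affine feedback, which includes every underactuated linear-quadratic regulator, accuracy in $C^\alpha$ suffices if and only if $\alpha>1/3$, and the exact boundary is the Besov space $B^{1/3}_{\infty,3}$. Past this boundary an h-principle holds: errors that vanish in $C^{1/3}$ can imitate any prescribed perturbation of the gradient. We also find the worst-case deviation caused by a value error $\theta$ with gradient error $\epsilon$. Its order in the three cases is $\theta+\epsilon^2$, $\theta$ and $\theta+\theta^2\epsilon$.

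**Subject Classifications:**
**Dynamic programming/optimal control:** feedback from approximate value functions.
**Stochastic models:** diffusions with oscillating drift.
**Reinforcement learning:** critic error.

## 1 Introduction

Dynamic programming turns a value function $V$ into a controller by differentiating it. In reinforcement learning, $V$ is replaced by a fitted critic $V+w$. Fitting makes $w$ small, but it need not make $\nabla w$ small.

Qi (2025) models this difficulty by an adversary who adds to $\nabla V(x)$ an arbitrary vector $\delta(x)$ of length at most $\epsilon$. The error of an actual critic has more structure, because it is the gradient of a small function. If that gradient is large, it must oscillate. The noise in the system may average these oscillations away, or it may convert them into systematic motion. This leads to the question studied here:

*When does a critic with accurate values, but an uncertain gradient, steer the system correctly?*

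We answer it for all smooth problems with uniformly elliptic, uncontrolled noise. With $\theta=\|w\|_\infty$ and $\epsilon=\|\nabla w\|_\infty$, the answer is as follows.

| Feedback | Critical Hölder exponent | Worst-case deviation of the state |
|---|---|---|
| affine, gain proportional to the noise covariance | $0$ | $\theta$ |
| affine, any other gain | $1/3$ | $\theta+\theta^2\epsilon$ |
| nonlinear in the gradient | $1$ | $\theta+\epsilon^2$ |

The middle row is the generic case for control-affine systems with quadratic control cost, and it is the core of the paper.

### 1.1 Related Literature and Contributions

**Approximate Dynamic Programming.** In discrete time with discount factor $\gamma$, a uniform value error $\theta$ costs the greedy policy at most $2\gamma\theta/(1-\gamma)$ (Singh and Yee, 1994). This bound diverges as the time step shrinks. Continuous-time analyses therefore control derivatives of the error (e.g., Kunisch and Walter, 2023; Mou, 2026). The proportionality in the first row is the linear solvability condition of Kappen (2005) and Todorov (2009).

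**Diffusions with Distributional Drift.** Under affine feedback, an error that is small in $C^\alpha$ gives a drift that is small in $C^{\alpha-1}$. The general theory covers $\alpha>1/2$ (Flandoli, Issoglio and Russo, 2017). Delarue and Diel (2016) and Cannizzaro and Chouk (2018) reach $\alpha>1/3$, but only when an additional second-order object, the enhancement, is also controlled. Such data cannot be dropped in general (Kremp and Perkowski, 2023). Rougher drifts can be treated under divergence conditions (Hao and Zhang, 2023; Gräfner and Perkowski, 2024), which our drifts do not satisfy. Reversible drifts can be treated by Dirichlet forms (Mathieu, 1994), and our first row is a quantitative version of that idea. We use the change of variables of Zvonkin (1974) and the paracontrolled ansatz of Gubinelli, Imkeller and Perkowski (2015).

**Ratchets and Convex Integration.** Periodic potentials are known to produce currents in systems out of thermal equilibrium (Reimann, 2002; Ryabov et al., 2016). Our instability exploits this effect. The two-scale expansions, and the averaging behind the third row, are classical (Bensoussan, Lions and Papanicolaou, 1978). Adding oscillations at separated frequencies goes back to Nash (1954). The exponent $1/3$ comes from a cubic expression with one derivative, as in Onsager's problem for the Euler equations (Constantin, E and Titi, 1994; Cheskidov et al., 2008; Isett, 2018).

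**Main Contributions.**

1. **Classification.** Every feedback has critical exponent $0$, $1/3$ or $1$. In particular, linear solvability is necessary, as well as sufficient, for uniform value accuracy to be enough.
2. **Endpoint stability.** Every affine feedback is stable in $B^{1/3}_{\infty,3}$. No enhancement is assumed, and the drift regularity $-2/3$ is attained.
3. **An h-principle.** In the middle case, errors that vanish in $B^{1/3}_{\infty,q}$ for all $q>3$ reproduce the pointwise adversary of Qi (2025), with no restriction on its size or curl.
4. **Sharp error laws.** We prove the last column of the table with matching upper and lower bounds.

Section 2 sets up the problem and Section 3 states the theorems. Section 4 presents the mechanism. Section 5 treats the linear-quadratic case, Section 6 discusses learning, and Section 7 concludes. The longer proofs are in the Appendices.

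## 2 Problem Formulation and Background

### 2.1 The Greedy Closed Loop

Consider $dX_t=f(X_t,u_t)\,dt+\sigma(X_t)\,dB_t$ in $\mathbb R^n$, $n\ge2$, with running cost $L$, discount rate $\rho$ and robustness parameter $\eta\ge0$. Put $a=\frac12\sigma\sigma^T$ and $\mathcal A=\operatorname{Tr}(aD^2)$. The Hamilton-Jacobi-Bellman-Isaacs equation is
$$\rho V=\mathcal AV+\mathcal H(x,\nabla V),\qquad \mathcal H(x,p)=\inf_u\{L(x,u)+p^Tf(x,u)\}+\tfrac\eta2|\sigma(x)^Tp|^2 .$$
By the envelope theorem, greedy play against a gradient $p$ produces the drift $b(x,p)=\nabla_p\mathcal H(x,p)$.

**Assumption 2.1.**

- (A1) $\sigma$ is smooth and bounded with all its derivatives, and $a\ge\nu I$ for some $\nu>0$.
- (A2) $\mathcal H$ and $V$ are smooth, and $F=b(\cdot,\nabla V)$ is globally Lipschitz.

This assumption holds throughout. We never use that $V$ solves the equation. A robust controller acting on the nominal plant is therefore also covered, by setting $\eta=0$ in $b$.

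Fix an initial state $x_0$, a horizon $T$ and an open ball $D$ of any radius. For a Lipschitz field $G$, let $X[G]$ be the strong solution of $dX=G(X)\,dt+\sigma(X)\,dB$ with $X_0=x_0$. A *critic error* is a function $w\in C_c^\infty(D)$. Its closed loop is
$$X^w=X[F+\beta_w],\qquad \beta_w=b(\cdot,\nabla V+\nabla w)-F .$$
We compare processes by $d(X,Y)=(\mathbb E\sup_{t\le T}|X_t-Y_t|^2)^{1/2}$, and their laws on path space by the $1$-Wasserstein distance $d_W\le d$. Constants may depend on $\mathcal H,V,\sigma,D,T,x_0$, but never on $w$.

Let $\omega_w$ be the modulus of continuity of $w$. The norm of $\mathcal B_q=B^{1/3}_{\infty,q}$ is
$$\|w\|_{\mathcal B_q}=\|w\|_\infty+\big\|r^{-1/3}\omega_w(r)\big\|_{L^q((0,1),\,dr/r)} .$$
For $\alpha>1/3$ and $q>3$ we have $C^\alpha\subset\mathcal B_3\subset\mathcal B_q\subset\mathcal B_\infty=C^{1/3}$.

**Definition 2.2.** The loop is *stable* in a norm if $\|w_k\|\to0$ implies $d(X^{w_k},X^0)\to0$. It is *unstable* if there are errors with $\|w_k\|\to0$ and $\liminf d_W(X^{w_k},X^0)>0$.

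### 2.2 Three Classes of Feedback

The *gain* is the symmetric matrix $M(x)=-D_p^2\mathcal H(x,\nabla V(x))$. Only its values on $D$ matter, so we multiply it by a smooth cutoff equal to one on $D$.

**Definition 2.3.** The feedback is *affine* if $b(x,\cdot)$ is affine for every $x\in D$, so that $\beta_w=-M\nabla w$. Otherwise it is *nonlinear*. For an affine feedback, define the open set
$$U=\{x\in D:\ M(x)\text{ is not a scalar multiple of }a(x)\}.$$
The feedback is *matched* if $U$ is empty and *mismatched* otherwise.

## 3 Stability of the Greedy Closed Loop

### 3.1 The Trichotomy

**Theorem 3.1 (Critical Exponents).** There are $c,C>0$ such that the following hold.

1. If the feedback is matched, then $d(X^w,X^0)\le C\|w\|_\infty$ whenever $\|w\|_\infty\le c$.
2. If it is mismatched, then $d(X^w,X^0)\le C\|w\|_{\mathcal B_3}$ whenever $\|w\|_{\mathcal B_3}\le c$, and the loop is unstable in $\mathcal B_q$ for every $q\in(3,\infty]$. In particular, it is stable in $C^\alpha$ if and only if $\alpha>1/3$.
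3. If it is nonlinear, the loop is stable in $C^1$ and unstable in $C^\alpha$ for every $\alpha<1$.

*Proof.* See Appendix D. ∎

The instability in part 2 follows from a much stronger statement.

**Theorem 3.2 (h-Principle).** Let the feedback be mismatched, and let $\delta$ be any Lipschitz vector field with compact support in $U$. There are critic errors $w_k$ such that $w_k\to0$ in $\mathcal B_q$ for all $q\in(3,\infty]$ and
$$d\big(X^{w_k},\,X[b(\cdot,\nabla V+\delta)]\big)\to0 .$$

*Proof.* We superpose many weak ratchets at separated frequencies. See Appendix C. ∎

### 3.2 The Price of Gradient Uncertainty

Define the worst-case deviation
$$\mathcal E(\theta,\epsilon)=\sup\{d(X^w,X^0):\ \|w\|_\infty\le\theta,\ \|\nabla w\|_\infty\le\epsilon\}.$$

**Theorem 3.3 (Sharp Error Laws).** Suppose $M\not\equiv0$ on $D$. There is $\theta_0>0$ such that the following hold uniformly for $0<\theta\le\theta_0$ and $\epsilon\ge\theta$.

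1. If the feedback is matched, $\mathcal E(\theta,\epsilon)\asymp\theta$.
2. If it is mismatched, $\min\{1,\mathcal E(\theta,\epsilon)\}\asymp\min\{1,\theta+\theta^2\epsilon\}$.
3. If $D_p^2b(x,\nabla V(x))\ne0$ at some $x\in D$, and $\epsilon\le1$, then $\mathcal E(\theta,\epsilon)\asymp\theta+\epsilon^2$.

The same statements hold with $d_W$ in place of $d$.

*Proof.* Appendix E proves the upper bounds for $d$ and the lower bounds for $d_W$. ∎

## 4 Correctors and the Ratchet Effect

Fix concentric balls $D\Subset D_1\Subset D_2$. We use the following standard consequence of (A1) (see Taylor, 2011, Chapter 13; the Besov case follows by real interpolation). For a sufficiently large $\lambda\ge1$, fixed from now on, the operators $\lambda-\mathcal A$ and $\lambda-\operatorname{div}(a\nabla)$ are isomorphisms
$$W^{s+2,p}\to W^{s,p}\quad(s=-1,0;\ p=2n,4n),\qquad B^{s+2}_{\infty,q}\to B^s_{\infty,q}\quad(s=\pm\tfrac13). \tag{4.1}$$

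### 4.1 Removing the Oscillations

**Lemma 4.1.** Let $G$ be Lipschitz, let $\beta,g$ be Lipschitz fields with compact support in $D$, and let $\chi\in C^2(\mathbb R^n;\mathbb R^n)$. Put $X=X[G+\beta]$ and define the residual
$$r=\mathcal A\chi+(\beta\cdot\nabla)\chi+\beta-g .$$
Then
$$d(X,X[G+g])^2\le C\sup_{D_1}|\chi|^2+C\,\mathbb E\int_0^T\big[\mathbf 1_{D_1}(|r|^2+|\nabla\chi|^2)\big](X_t)\,dt .$$
The constant is independent of $\beta$ and $\chi$. It depends on $G,g$ only through $\operatorname{Lip}(G+g)$ and $\sup_{D_1}|G|$.

*Proof.* Take $\zeta\in C_c^\infty(D_1)$ equal to one on $D$. The residual of $\zeta\chi$ is $\zeta r+O(\mathbf 1_{D_1}(|\chi|+|\nabla\chi|))$, so we may assume that $\chi$ is supported in $D_1$. Itô's formula gives
$$d\big(X+\chi(X)\big)=\big[G+g+r+(G\cdot\nabla)\chi\big](X)\,dt+\big[(I+\nabla\chi)\sigma\big](X)\,dB. \tag{4.2}$$
Subtract the equation for $X[G+g]$ and apply the inequalities of Doob and Gronwall. ∎

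The improvement from $1/2$ to $1/3$ rests on an algebraic identity.

**Lemma 4.2.** There is a constant symmetric bilinear map $\mathcal Q$ such that $D^2\psi\otimes D^3\psi=\operatorname{div}\mathcal Q(D^2\psi,D^2\psi)$ for every smooth $\psi$. Consequently,
$$D^2\psi\otimes D^3\psi'+D^2\psi'\otimes D^3\psi=2\operatorname{div}\mathcal Q(D^2\psi,D^2\psi').$$

*Proof.* Let the labels $1,\dots,5$ stand for any five coordinate directions, with repetitions allowed, and let subscripts denote derivatives. Then
$$2\psi_{12}\psi_{345}=(\psi_{12}\psi_{34})_5-(\psi_{34}\psi_{15})_2+(\psi_{15}\psi_{23})_4-(\psi_{23}\psi_{45})_1+(\psi_{45}\psi_{12})_3 .$$
Indeed, after expansion eight of the ten terms on the right cancel in pairs. Polarization gives the second claim. ∎

**Proposition 4.3 (Endpoint Corrector).** There is $\kappa_0>0$ with the following property. If $\|w\|_{\mathcal B_3}\le\kappa_0$ and $\beta=-M\nabla w$, then the bounded solution of
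$$\lambda\chi-\mathcal A\chi-(\beta\cdot\nabla)\chi=\beta$$
satisfies $\|\chi\|_\infty+\|\nabla\chi\|_\infty\le C\|w\|_{\mathcal B_3}\le\frac12$.

*Proof.* Lemma 4.2 handles the quadratic resonances. The cubic ones are controlled by $\|w\|_{\mathcal B_3}^3$. The details are in Appendix A. ∎

### 4.2 The Third-Order Drift

Let $\phi(y)$ be a real trigonometric polynomial with arbitrary real frequencies and mean $\langle\phi\rangle=0$. For frozen $x$, put
$$\mathcal A_y=\operatorname{Tr}(a(x)D_y^2),\qquad\mathcal K=-M(x)\nabla\phi(y)\cdot\nabla_y .$$
Define mean-zero trigonometric polynomials $\chi_i(x,\cdot)$ and a vector $\Gamma_\phi(x)$ by
$$\mathcal A_y\chi_1=M\nabla\phi,\qquad \mathcal A_y\chi_2=-\mathcal K\chi_1,\qquad \Gamma_\phi=\langle\mathcal K\chi_2\rangle,\qquad \mathcal A_y\chi_3=\Gamma_\phi-\mathcal K\chi_2. \tag{4.3}$$
To see that the second equation is solvable, write $\phi=-\mathcal A_y\psi$. Then $\chi_1=-M\nabla\psi$, and $\langle\mathcal K\chi_1\rangle=0$ by Lemma 4.2. All coefficients are smooth and compactly supported in $x$.

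**Proposition 4.4 (Ratchet Drift).**

1. Let $G$ be Lipschitz and $\gamma\in C_c^\infty(D)$. For $0<\theta\le1\le N$ with $N\theta^3\le1$, the error $w(x)=\theta\gamma(x)\phi(Nx)$ satisfies
$$d\big(X[G-M\nabla w],\,X[G+N\theta^3\gamma^3\Gamma_\phi]\big)\le C_{G,\gamma,\phi}\,\theta .$$
2. For $x\in U$, the vectors $\Gamma_\phi(x)$ span the range of $M(x)$ as $\phi$ varies.

*Proof.* See Appendix B. ∎

## 5 Analysis of the Linear-Quadratic Case

Take $f=Ax+Bu$ and $L=x^TQx+u^TRu$, with constant $\sigma=\Sigma$ and $\Sigma\Sigma^T>0$. Let $V$ be a quadratic value function given by the Riccati equation. The feedback is affine, with
$$M=\tfrac12BR^{-1}B^T-\eta\Sigma\Sigma^T .$$

**Corollary 5.1.** The regulator is stable under uniform approximation of $V$ if and only if $BR^{-1}B^T$ is a multiple of $\Sigma\Sigma^T$. Otherwise its critical exponent is $1/3$, and Theorem 3.2 holds with $U=D$. The second alternative holds whenever $0<\operatorname{rank}B<n$.

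*Proof.* Apply Theorems 3.1 and 3.2 to this $M$. ∎

The alternative does not depend on $\eta$, so robustness to model misspecification cannot remove the instability.

For an explicit example, take $n=2$, $a=I$, $B=e_1$, $R=\frac12$ and $\eta=0$. By (B.1) below, the error
$$w=\theta\gamma(x)\big(\cos Nx_1\cos Nx_2+\sin2Nx_1\big)$$
acts as the additional drift $-\frac1{16}N\theta^3\gamma^3e_1$. With $N=\theta^{-3}$, this drift persists as $\theta\to0$.

## 6 Implications for Reinforcement Learning

**How much gradient control is needed.** Under mismatched feedback, the worst-case deviation vanishes with $\theta$ exactly when $\theta^2\epsilon\to0$. Gradient errors as large as $1/\theta$ do not change its order. The constants depend on the noise level: scaling $a$ by $\nu$ scales $\Gamma_\phi$ by $\nu^{-2}$.

**Potentials versus vector fields.** The cancellation in Lemma 4.2 needs the error to be a gradient. Take $a=M=I$ and replace $\nabla\phi$ in (4.3) by the field $(\cos y_1,\sin y_1)$. Then $\langle\mathcal K\chi_1\rangle=(0,\frac12)$. A model that outputs a vector field directly can therefore create a drift at second order, even in the matched case.

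**Control effort.** Our theorems concern the state, and hence costs and constraints that depend on its path. Actuator effort sees $\nabla w$ directly. In the linear-quadratic case with $\eta=0$, completing the square gives the excess cost $\frac12\mathbb E\int_0^\infty e^{-\rho t}(\nabla w^TM\nabla w)(X^w_t)\,dt$. This can be large even when the trajectory is nearly optimal.

## 7 Conclusion

The effect of gradient uncertainty on a greedy closed loop is decided by two algebraic properties: whether the feedback is affine, and whether its gain is proportional to the noise covariance. In the generic affine case, the loop is stable down to $B^{1/3}_{\infty,3}$, and immediately beyond this space any gradient perturbation can be imitated. Our proofs use uniform ellipticity and time-independent critics. We do not treat degenerate noise or time-dependent critics.

# Appendices

## A Proof of Proposition 4.3

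Let $\Delta_j$, $j\ge0$, be Littlewood-Paley blocks, with spectrum in $|\xi|\le2$ for $j=0$ and in $2^{j-1}\le|\xi|\le2^{j+1}$ otherwise. Put $S_j=\sum_{0\le i\le j}\Delta_i$, so that $S_j=0$ for $j<0$. Write $\|f\|_{s,q}$ for the $\ell^q$ norm of $(2^{js}\|\Delta_jf\|_\infty)_j$.

We use these facts from Bahouri, Chemin and Danchin (2011, Chapter 2).

- The norms $\|\cdot\|_{1/3,q}$ and $\|\cdot\|_{\mathcal B_q}$ are equivalent, and $\|f\|_{-1/3,3/2}\lesssim\|f\|_\infty$.
- Multiplication by a $C_b^\infty$ function is bounded for each norm, and differentiation lowers $s$ by one.
- (Summation.) If $f_j$ has spectrum in an annulus $|\xi|\asymp2^j$, then $\|\sum f_j\|_{s,q}\lesssim\|(2^{js}\|f_j\|_\infty)\|_{\ell^q}$. For $s>0$, spectrum in a ball $|\xi|\lesssim2^j$ suffices.

Below, $O(\cdot)$ refers to the supremum norm. The symbol $(c_j)$ denotes a nonnegative sequence, changing from line to line, whose $\ell^3$ norm is bounded independently of $w$. Thus $(c_j^2)$ is bounded in $\ell^{3/2}$ and $(c_j^3)$ in $\ell^1$.

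If $\|f\|_{1/3,3}\lesssim K$, Bernstein's inequality and Young's inequality for sequences give
$$\|\Delta_jf\|_\infty+\|f-S_{j-3}f\|_\infty\le Kc_j2^{-j/3},\qquad \|D^kS_{j-3}f\|_\infty\le Kc_j2^{(k-1/3)j}\quad(k=1,2). \tag{A.1}$$
For $g\in C_b^\infty$ we also have
$$\|[\Delta_j,g]f\|_\infty\lesssim2^{-j}\|\nabla g\|_\infty\|f\|_\infty,\qquad \|[\Delta_j\nabla,g]f\|_\infty\le C_g2^{-j/3}\|f\|_{C^{1/3}}. \tag{A.2}$$
Both follow by integrating the convolution kernel against $(g(y)-g(x))f(y)$. For the second, split $f(y)=(f(y)-f(x))+f(x)$ and use $\|\Delta_j\nabla g\|_\infty\le C_g2^{-j}$.

**Step 1: Setup.** Let $\kappa=\|w\|_{\mathcal B_3}\le1$, $\psi=(\lambda-\mathcal A)^{-1}w$ and $\psi_j=\Delta_j\psi$. By (4.1) and (A.2),
$$\|D^k\psi_j\|_\infty\le\kappa c_j2^{(k-7/3)j}\quad(k\le3),\qquad \Delta_j\nabla w=(\lambda-\mathcal A)\nabla\psi_j+O(\kappa2^{-j/3}). \tag{A.3}$$
The equation for $\chi$ has $C_b^\infty$ coefficients, so by Schauder theory it has a unique bounded solution, which lies in $C_b^\infty$. Fix a component $i$, call it $\chi$, and put $z=-M(e_i+\nabla\chi)$. The equation becomes
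$$(\lambda-\mathcal A)\chi=z\cdot\nabla w .$$
Define
$$P=\sum_jS_{j-3}z\cdot\nabla\psi_j,\qquad\chi^\sharp=\chi-P,\qquad K=1+\|\chi\|_{4/3,3}+\|\chi^\sharp\|_{5/3,3/2}.$$
The number $K$ is finite because all these functions lie in $C_b^\infty$. We have $\|z\|_{1/3,3}\lesssim K$ and, by summation, $\|P\|_{4/3,3}\lesssim\kappa K$.

Call a function *admissible* if its $\|\cdot\|_{-1/3,3/2}$ norm is at most $C\kappa K$. We show that $(\lambda-\mathcal A)\chi^\sharp$ is admissible.

**Step 2: Reduction to the resonant term.** Apply $\lambda-\mathcal A$ to $P$. The terms in which a derivative falls on $S_{j-3}z$ are entries of $a$ times products
$$DS_{j-3}z\,D^2\psi_j\quad\text{or}\quad D^2S_{j-3}z\,D\psi_j .$$
These products have annular spectrum and size $\kappa Kc_j^22^{j/3}$, so their sum is admissible. By (A.3), $(\lambda-\mathcal A)P$ therefore differs from $\sum_jS_{j-3}z\cdot\Delta_j\nabla w$ by an admissible function. Now decompose
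$$z\cdot\nabla w=\sum_jS_{j-3}z\cdot\Delta_j\nabla w+\sum_j\Delta_jz\cdot S_{j-3}\nabla w+\Pi,\qquad \Pi=\sum_{|j-k|\le2}\Delta_jz\cdot\Delta_k\nabla w .$$
The terms of the second sum also have annular spectrum and size $\kappa Kc_j^22^{j/3}$. It remains to show that $\Pi$ is admissible.

**Step 3: The leading part of $\Delta_jz$.** We claim that
$$\Delta_jz=-M(D^2\psi_j)z+O(Kc_j^22^{-2j/3}). \tag{A.4}$$
By (A.2), $\Delta_jz=-M\Delta_j\nabla\chi+O(K2^{-j})$. Moreover,
$$\nabla\chi=\sum_k(D^2\psi_k)S_{k-3}z+\sum_k(DS_{k-3}z)^T\nabla\psi_k+\nabla\chi^\sharp .$$
The block $\Delta_j$ sees only the terms with $|k-j|\le3$. The second sum contributes $O(\kappa Kc_j^22^{-2j/3})$ by (A.1) and (A.3). The last term contributes $O(Kc_j^22^{-2j/3})$ by the definition of $K$.

In the first sum, commute $\Delta_j$ with $S_{k-3}z$ and then replace $S_{k-3}z$ by $z$. By (A.1) and (A.2), each operation costs $O(\kappa Kc_j^22^{-2j/3})$. What remains is $(D^2\psi_j)z$, which proves (A.4).

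**Step 4: The resonant term.** Insert (A.4) into $\Pi$. Since $\|\Delta_k\nabla w\|_\infty\le\kappa c_k2^{2k/3}$, the remainders sum to $O(\kappa K\sum c_j^3)=O(\kappa K)$.

Next replace $\Delta_k\nabla w$ by $-\mathcal A\nabla\psi_k$. By (A.3), this costs $O(\kappa^2K\sum2^{-2j/3})$. Hence
$$\Pi=\sum_{|j-k|\le2}Z\cdot(D^2\psi_j\otimes D^3\psi_k)+O(\kappa K).$$
Here the tensor $Z$ does not depend on $j,k$. Its entries are products of entries of $M$, $a$ and $z$, so $\|Z\|_{1/3,3}\lesssim K$.

Group the pairs by $\ell=\max(j,k)$. Each group is symmetric under exchange of $j$ and $k$. By Lemma 4.2, the sum of $D^2\psi_j\otimes D^3\psi_k$ over the group equals $\operatorname{div}Q_\ell$, where $Q_\ell$ has spectrum in $|\xi|\le2^{\ell+2}$ and $\|Q_\ell\|_\infty\le\kappa^2c_\ell^22^{-2\ell/3}$. Write
$$Z\cdot\operatorname{div}Q_\ell=(Z-S_{\ell-3}Z)\cdot\operatorname{div}Q_\ell-DS_{\ell-3}Z\cdot Q_\ell+\operatorname{div}(S_{\ell-3}Z\cdot Q_\ell).$$
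By (A.1) and Bernstein's inequality, the first two terms are $O(\kappa^2Kc_\ell^3)$, which is summable. Summation over balls gives $\|\sum_\ell S_{\ell-3}Z\cdot Q_\ell\|_{2/3,3/2}\lesssim\kappa^2K$, so the third terms have an admissible sum. Thus $\Pi$ is admissible.

**Step 5: Conclusion.** By (4.1), $\|\chi^\sharp\|_{5/3,3/2}\lesssim\kappa K$. Together with the bound on $P$, this gives $K-1\le C\kappa K$. For small $\kappa$ we obtain $K\le2$, and then $\|\chi\|_{C^1}\lesssim\|\chi\|_{4/3,3}\lesssim\kappa$. ∎

## B Proof of Proposition 4.4

**Part 1.** Let $\beta=-M\nabla w$ and
$$\chi(x)=N^{-1}\sum_{i=1}^3(\theta\gamma(x))^i\chi_i(x,Nx).$$
Then $\|\chi\|_{C^1}=O(\theta)$. With functions of $y$ evaluated at $y=Nx$,
$$\begin{aligned}
\beta&=-N\theta\gamma M\nabla\phi+O(\theta),\\
\mathcal A\chi&=N\sum_i(\theta\gamma)^i\mathcal A_y\chi_i+O(\theta),\\
(\beta\cdot\nabla)\chi&=N\sum_i(\theta\gamma)^{i+1}\mathcal K\chi_i+O(\theta^2).
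\end{aligned}$$
By (4.3), these three expressions sum to $N\theta^3\gamma^3\Gamma_\phi+O(\theta+N\theta^4)$. Since $N\theta^3\le1$, Lemma 4.1 with $g=N\theta^3\gamma^3\Gamma_\phi$ gives the claim.

**Part 2.** The operators in (4.3) act componentwise, so $\Gamma_\phi$ lies in the range of $M$. A linear change of variables $y'=Sy$ replaces $a,M,\Gamma_\phi$ by $SaS^T,SMS^T,S\Gamma_\phi$. We may therefore assume that $a=I$ and $M=\operatorname{diag}(\mu_1,\dots,\mu_n)$, where the $\mu_i$ are not all equal. Take
$$\phi=\cos y_1\cos y_2+\sin2y_1,\qquad \psi=\tfrac12\cos y_1\cos y_2+\tfrac14\sin2y_1 .$$
Then $-\Delta\psi=\phi$ and $\chi_1=-M\nabla\psi$. The first component of $\mathcal K\chi_1$ is $\mu_1(\mu_1\partial_1\phi\,\partial_1^2\psi+\mu_2\partial_2\phi\,\partial_1\partial_2\psi)$, which equals
$$\mu_1\Big[\tfrac{\mu_1-\mu_2}8\sin2y_1+\tfrac{\mu_1+\mu_2}8\sin2y_1\cos2y_2-\mu_1\cos3y_1\cos y_2-\mu_1\sin4y_1\Big].$$
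Only the first term shares a frequency with $\phi$, so only it affects $\langle\mathcal K\chi_2\rangle$. It contributes $\frac1{32}\mu_1(\mu_1-\mu_2)\sin2y_1$ to the first component of $\chi_2$, and $\langle\mathcal K\sin2y_1\rangle=-2\mu_1$.

The second component of $\mathcal K\chi_2$ is odd in $y_2$, and the remaining components vanish. Therefore
$$\Gamma_\phi=\tfrac1{16}\,\mu_1^2(\mu_2-\mu_1)\,e_1. \tag{B.1}$$
For each $i$ with $\mu_i\ne0$, there is $j$ with $\mu_j\ne\mu_i$. Using the coordinates $(y_i,y_j)$ in place of $(y_1,y_2)$ gives a nonzero multiple of $e_i$. These vectors span the range of $M$. ∎

## C Proof of Theorem 3.2

The target process is $X[F-M\delta]$. Fix $\tau>0$.

**Step 1: Decomposition.** At each point of $\operatorname{supp}\delta$, Proposition 4.4(2) expresses $-M\delta$ as a finite linear combination of vectors $\Gamma_\phi$. By continuity, the same combination is within $\tau$ of $-M\delta$ nearby. A partition of unity gives $h_\ell\in C_c(D)$ and profiles $\phi_\ell$ such that $\sum_{\ell\le m}h_\ell\Gamma_{\phi_\ell}$ is within $\tau$ of $-M\delta$ everywhere.

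Approximate the real cube root of $h_\ell$ uniformly by $\gamma_\ell\in C_c^\infty(D)$. We obtain
$$g=\sum_{\ell\le m}\gamma_\ell^3\Gamma_{\phi_\ell},\qquad\|g+M\delta\|_\infty\le2\tau .$$
Lemma 4.1 with $\chi=0$ gives $d(X[F+g],X[F-M\delta])\le C\tau$, with $C$ independent of $\tau$.

**Step 2: Splitting.** Let $J$ be a positive integer. Replace each pair $(\gamma_\ell,\phi_\ell)$ by $J$ copies of $(J^{-1/3}\gamma_\ell,\phi_\ell)$. Denote the resulting pairs by $(\tilde\gamma_\ell,\tilde\phi_\ell)$, $\ell\le mJ$. Then $g=\sum_\ell g_\ell$ with $g_\ell=\tilde\gamma_\ell^3\Gamma_{\tilde\phi_\ell}$.

**Step 3: Adding one ratchet at a time.** Put
$$v_\ell(x)=N_\ell^{-1/3}\tilde\gamma_\ell(x)\tilde\phi_\ell(N_\ell x),\qquad G_\ell=F-M\nabla\sum_{i\le\ell}v_i+\sum_{i>\ell}g_i .$$
Start from $N_0=1$ and suppose that $N_1,\dots,N_{\ell-1}$ have been chosen. Apply Proposition 4.4(1) with the fixed Lipschitz field $G=G_{\ell-1}-g_\ell$ and $\theta=N_\ell^{-1/3}$. For a sufficiently large $N_\ell\ge2N_{\ell-1}$, it gives
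$$d(X[G_\ell],X[G_{\ell-1}])\le\tau/(mJ).$$
Hence $w=\sum_\ell v_\ell$ satisfies $d(X^w,X[F-M\delta])\le(C+1)\tau$.

**Step 4: The norm of $w$.** With $C_\tau$ independent of $J$ and of the frequencies,
$$\|v_\ell\|_\infty+N_\ell^{-1}\|\nabla v_\ell\|_\infty\le C_\tau J^{-1/3}N_\ell^{-1/3}.$$
After enlarging $C_\tau$, we get $\|w\|_\infty\le C_\tau J^{-1/3}$ and
$$r^{-1/3}\omega_w(r)\le C_\tau J^{-1/3}\sum_\ell\min\{(N_\ell r)^{2/3},(N_\ell r)^{-1/3}\}.$$
The frequencies at least double, so the sum is bounded by an absolute constant. Its $L^1(dr/r)$ norm is at most $CmJ$. Therefore
$$\|w\|_{\mathcal B_q}\le C'_\tau J^{1/q-1/3}\qquad(3\le q\le\infty).$$
Take $\tau=1/k$, and choose $J$ so that the right side is at most $1/k$ for all $q\ge3+1/k$. The resulting errors $w_k$ have the required properties. ∎

## D Proof of Theorem 3.1

We begin with an identity and three lemmas, which are also used in Appendix E.

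In the matched case, write $M=c(x)a$ on $D$ with $c\in C_c^\infty(\mathbb R^n)$. Put $\varrho=e^{-cw}$ and $v=\operatorname{div}a-w\,a\nabla c$. Differentiation gives
$$\mathcal Af+\beta_w\cdot\nabla f=\varrho^{-1}\operatorname{div}(\varrho a\nabla f)-v\cdot\nabla f. \tag{D.1}$$

**Lemma D.1 (Occupation Bound).** Suppose that one of the following holds:

- (a) $\|\nabla w\|_\infty\le1$;
- (b) the feedback is affine and $\|w\|_{\mathcal B_3}\le\kappa_0$;
- (c) the feedback is matched and $\|w\|_\infty\le1$.

Then $\mathbb E\int_0^T(\mathbf 1_{D_1}|h|)(X_t^w)\,dt\le C\|h\|_{L^n}$. Consequently, for $\chi\in C^2$ and $r=\mathcal A\chi+(\beta_w\cdot\nabla)\chi+\beta_w$,
$$d(X^w,X^0)\lesssim\|\chi\|_{W^{1,2n}}+\|r\|_{L^{2n}}. \tag{D.2}$$

*Proof.* Let $\tau$ be the exit time from $D_2$. We first show that
$$\sup_{x\in D_2}\mathbb E_x\int_0^\tau|h|(X^w_t)\,dt\le C\|h\|_{L^n}.$$
Krylov's estimate (Krylov, 1980, Section 2.2) gives such a bound, up to the exit from a bounded domain, for any Itô process with bounded drift and bounded, uniformly elliptic diffusion matrix. In case (a) it applies directly.

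In case (b), apply it to $X^w+\chi(X^w)$, with $\chi$ from Proposition 4.3. Its coefficients have the required bounds by (4.2) with $r=\lambda\chi$, and $\mathrm{id}+\chi$ is a uniformly bi-Lipschitz diffeomorphism.

In case (c), it suffices to treat smooth $h\ge0$. By (D.1), the expectation $u(x)$ solves
$$\operatorname{div}(\varrho a\nabla u)+\varrho(F-v)\cdot\nabla u=-\varrho h\ \text{ in }D_2,\qquad u=0\ \text{ on }\partial D_2 .$$
This divergence-form operator has uniformly bounded and uniformly elliptic coefficients. Hence $\sup u\le C\|h\|_{L^n}$ (Gilbarg and Trudinger, 2001, Theorem 8.16).

To remove the stopping, let $\tau'$ be the hitting time of $\overline D_1$. A path started on $\partial D_2$ does not encounter $w$ before $\tau'$. So $p=\sup_{x\in\partial D_2}\mathbb E_xe^{-\tau'}$ is less than one and independent of $w$. Summing over successive returns with the strong Markov property gives
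$$\mathbb E\int_0^\infty e^{-t}(\mathbf 1_{D_1}|h|)(X^w_t)\,dt\le\frac{C\|h\|_{L^n}}{1-p}.$$
Finally, (D.2) follows from Lemma 4.1 and the embedding $W^{1,2n}\subset L^\infty$. ∎

Let $\mu$ be the occupation measure of $X^0$, defined by $\int h\,d\mu=\mathbb E\int_0^Th(X^0_t)\,dt$. By ellipticity, it charges every nonempty open set.

**Lemma D.2 (Detecting a Drift).** Let $g\not\equiv0$ be Lipschitz with compact support in $D$. Then $X[F+g]$ and $X^0$ have different laws. If moreover $\int g\cdot\nabla\varphi\,d\mu\ne0$ for some $\varphi\in C_c^\infty$, there are $c>0$ and $s_0\in(0,1]$ with
$$d_W(X[F+sg],X^0)\ge cs\qquad(0\le s\le s_0).$$
This applies in particular if $\xi\cdot g$ is nonnegative and not identically zero for some vector $\xi$.

*Proof.* If the laws were equal, $\int_0^tg(X^0_s)\,ds$ would be a continuous martingale of finite variation. It would then vanish, contradicting the full support of $\mu$.

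For the second claim, the functional
$$\Psi(\omega)=\varphi(\omega_T)-\varphi(\omega_0)-\int_0^T(\mathcal A\varphi+F\cdot\nabla\varphi)(\omega_t)\,dt$$
is Lipschitz on path space. Itô's formula and the bound $d(X[F+sg],X^0)=O(s)$ give
$$\mathbb E\Psi(X[F+sg])=s\int g\cdot\nabla\varphi\,d\mu+O(s^2).$$
For the last claim, take $\varphi(x)=\xi\cdot x$ on $D$. ∎

**Lemma D.3 (Averaging).** Let $\phi$ be smooth and $2\pi\mathbb Z^n$-periodic, let $\gamma\in C_c^\infty(D)$, and let $0<t\le1\le N$. Put
$$w(x)=tN^{-1}\gamma(x)\phi(Nx),\qquad h_t(x,y)=b\big(x,\nabla V(x)+t\gamma(x)\nabla\phi(y)\big)-F(x),$$
and let $\bar h_t$ be the mean of $h_t$ in $y$. Then $d(X^w,X[F+\bar h_t])\le C_{\gamma,\phi}\,t/N$.

*Proof.* Solve $\mathcal A_y\chi_0=\bar h_t-h_t$ by Fourier series in $y$, with mean zero. The function $h_t$ and its derivatives are $O(t)$, so the same holds for $\chi_0$. Also $\beta_w(x)=h_t(x,Nx)+O(t/N)$.

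Apply Lemma 4.1 with $g=\bar h_t$ and $\chi(x)=N^{-2}\chi_0(x,Nx)$. Both $\|\chi\|_{C^1}$ and the residual are $O(t/N)$. ∎

**Proof of part 1.** Let $\theta=\|w\|_\infty$ be small, so that $|\varrho-1|\lesssim\theta\mathbf 1_D$. By (4.1) and a Neumann series, the equations
$$\lambda\chi^i-\operatorname{div}(\varrho a\nabla\chi^i)=\operatorname{div}\big((\varrho-1)ae_i\big)$$
have solutions with $\|\chi\|_{W^{1,2n}}\lesssim\theta$. They are smooth by interior regularity, and
$$\operatorname{div}\big(\varrho a\nabla(x_i+\chi^i)\big)=(\operatorname{div}a)_i+\lambda\chi^i .$$
Apply (D.1) to $f=x_i+\chi^i$. The residual is
$$r=(\varrho^{-1}-1)\operatorname{div}a+w\,a\nabla c+\lambda\varrho^{-1}\chi-(v\cdot\nabla)\chi .$$
Hence $\|r\|_{L^{2n}}\lesssim\theta$, and (D.2) gives the claim.

**Proof of part 2.** The corrector of Proposition 4.3 has residual $\lambda\chi$, so Lemma 4.1 gives the estimate. For instability, choose $\delta$ in Theorem 3.2 with $M\delta\not\equiv0$. This is possible because $M\neq0$ on $U$. By Lemma D.2, the limit process and $X^0$ have different laws.

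**Proof of part 3.** Stability in $C^1$ is Lemma 4.1 with $\chi=0$.

For instability, choose $x_1\in D$ such that $\tilde b(p)=b(x_1,\nabla V(x_1)+p)$ is not affine. We claim that $\langle\tilde b(\nabla\phi)\rangle\ne\tilde b(0)$ for some smooth periodic $\phi$. Otherwise this functional of $\phi$ would be constant. Its first variation would then give $\operatorname{Tr}(D^2\tilde b^i(\nabla\phi)D^2\phi)=0$ for every $i$ and $\phi$. Since $\nabla\phi(0)$ and $D^2\phi(0)$ are arbitrary, $\tilde b$ would be affine.

Apply Lemma D.3 with this $\phi$, with $t=1$ and with $\gamma(x_1)=1$. As $N\to\infty$, we have $\|w\|_{C^\alpha}\lesssim N^{\alpha-1}\to0$, while $X^w\to X[F+\bar h_1]$. Since $\bar h_1(x_1)\ne0$, Lemma D.2 completes the proof. ∎

## E Proof of Theorem 3.3

**Step 1: The first corrector.** The upper bound in part 1 is Theorem 3.1(1). For the other two parts, let
$$\psi=(\lambda-\mathcal A)^{-1}w,\qquad\Theta=|\nabla\psi|+|D^2\psi|,\qquad\chi'=-M\nabla\psi .$$
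By (4.1), $\|\Theta\|_{L^{2n}}+\|\Theta\|_{L^{4n}}\lesssim\theta$. Differentiating the equation for $\psi$ gives $\nabla w=-\mathcal A\nabla\psi+O(\Theta)$ pointwise. Hence
$$|\chi'|+|\nabla\chi'|+|\mathcal A\chi'-M\nabla w|\lesssim\Theta. \tag{E.1}$$
If $\epsilon\le1$, then $\beta_w=-M\nabla w+O(\epsilon^2\mathbf 1_D)$. The residual of $\chi'$ is therefore $O(\Theta+\epsilon^2\mathbf 1_D)$. Case (a) of Lemma D.1 gives the upper bound in part 3.

**Step 2: The second corrector.** Let the feedback be affine. Since $\omega_w(r)\le\min\{2\theta,\epsilon r\}$,
$$\|w\|_{\mathcal B_3}\lesssim\theta+(\theta^2\epsilon)^{1/3}.$$
The upper bound in part 2 is trivial unless $\theta^2\epsilon$ is small. We may therefore assume case (b) of Lemma D.1.

The field $(\beta_w\cdot\nabla)\chi'$ is a linear combination, with $C_b^\infty$ coefficients, of products $D^k\psi\,D^l\psi$ with $1\le k\le3$ and $1\le l\le2$. Each product has the form $\operatorname{div}q+q_0$ with $|q|+|q_0|\lesssim\Theta^2$:

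- for $k\le2$, take $q=0$;
- for $(k,l)=(3,1)$, use the product rule;
- for $(k,l)=(3,2)$, use Lemma 4.2.

Thus $\|(\beta_w\cdot\nabla)\chi'\|_{W^{-1,2n}}\lesssim\theta^2$. By (4.1), the smooth function $\chi''=(\lambda-\mathcal A)^{-1}[(\beta_w\cdot\nabla)\chi']$ satisfies $\|\chi''\|_{W^{1,2n}}\lesssim\theta^2$.

The residual of $\chi'+\chi''$ is
$$r=(\mathcal A\chi'+\beta_w)+\lambda\chi''+(\beta_w\cdot\nabla)\chi'' .$$
By (E.1), $\|r\|_{L^{2n}}\lesssim\theta+\theta^2\epsilon$. Now (D.2) gives the upper bound in part 2.

**Step 3: The lower bound $\theta$.** Let $\mathcal E_W$ be the worst-case deviation for $d_W$. Since $M$ is symmetric and not identically zero, there are a vector $k$ and a nonzero $\gamma\in C_c^\infty(D)$ such that $k^TMk$ has one strict sign on $\operatorname{supp}\gamma$.

For $w_1=\gamma\cos(Nk\cdot x)$ and $w_2=\gamma\sin(Nk\cdot x)$,
$$\sum_{i=1}^2\nabla w_i^TM\nabla w_i=N^2\gamma^2k^TMk+\nabla\gamma^TM\nabla\gamma .$$
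For a fixed large $N$, some $i$ therefore has $\int\nabla w_i^TM\nabla w_i\,d\mu\ne0$. Lemma D.2 applies with $g=-M\nabla w_i$ and $\varphi=w_i$.

Take $w=sw_i$, where $s$ is a small constant multiple of $\theta$. This error meets both constraints, because $\epsilon\ge\theta$. Since $\beta_w=sg+O(s^2)$, we obtain
$$\mathcal E_W\ge c\,\theta. \tag{E.2}$$
This completes part 1.

**Step 4: The lower bound in part 2.** Choose $x_1\in U$. By Proposition 4.4(2), there is $\phi$ with $\xi=\Gamma_\phi(x_1)\ne0$. If $\gamma\ge0$ is nonzero and supported close to $x_1$, Lemma D.2 applies to $g=\gamma^3\Gamma_\phi$. Take
$$w=c_0\theta\,\gamma(x)\phi(Nx),\qquad N=\min\{\epsilon/\theta,\ s_0(c_0\theta)^{-3}\}.$$
For small $c_0$ and $\theta_0$, we have $N\ge1$, $\|w\|_\infty\le\theta$ and $\|\nabla w\|_\infty\le\epsilon$. Proposition 4.4(1) and Lemma D.2 give
$$\mathcal E_W\ge c\min\{1,\theta^2\epsilon\}-C\theta .$$
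Adding a large multiple of (E.2) proves the claim.

**Step 5: The lower bound in part 3.** Choose $x_1\in D$ and $k\in\mathbb Z^n$ with $\xi=D_p^2b(x_1,\nabla V(x_1))[k,k]\ne0$. In Lemma D.3, take $\phi=\cos(k\cdot y)$ and a nonzero $\gamma\ge0$ supported close to $x_1$. Taylor's formula gives
$$\bar h_t=t^2g+O(t^3),\qquad g=\tfrac14\gamma^2D_p^2b(\cdot,\nabla V)[k,k],$$
and Lemma D.2 applies to this $g$.

Set $t=c_0\epsilon$ and $N=\epsilon/\theta$. For small $c_0$, the resulting error meets both constraints, and
$$\mathcal E_W\ge ct^2-Ct^3-C\theta\ge c'\epsilon^2-C\theta .$$
Adding a large multiple of (E.2) completes the proof. ∎
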